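\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Tower}{\textsf{SymmetricPoissonTower}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Cost of Estimating All Harmonic Moments at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\x\in[-M,M]^n$ be an integer vector given by a turnstile stream, where $n\le M\le\poly(n)$. Its \emph{harmonic moments} are
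\[
f_\gamma(\x)=\sum_{v\in[n]}(1-\cos(\gamma\x_v)),\qquad \gamma\in\R.
\]
Wang's \Tower{} uses $O(\epsilon^{-2}\log^2n)$ bits to $(1\pm\epsilon)$-approximate a positive combination of these moments, under a mild condition on the combination. Each query succeeds with probability $2/3$. We determine the cost of being correct on all queries at the same time.

\medskip
In the random oracle model, approximating every harmonic moment simultaneously within a factor $D$ takes
\[
\Theta\left(\log^3n\,/\,\ln^2D\right)\text{ bits},\qquad\text{for all } n^{-1/50}\le\ln D\le\ln n.
\]
Thus accuracy $1\pm\epsilon$ costs $\Theta(\epsilon^{-2}\log^3n)$ bits, and the best factor available with $\Theta(\log^2n)$ bits is $\exp(\Theta(\sqrt{\log n}))$. The lower bound holds for arbitrary one-pass algorithms, even on incremental streams. The upper bound covers every positive combination of harmonic moments. For large $D$ it has too few cells for a union bound over frequencies, and we analyze it by comparing volumes of sets of frequencies.

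\medskip
The same proofs give tight bounds for sketching all Laplacian eigenvalues of a Cayley graph over $\Z_q^d$ whose $n$ generators are updated by a stream, when $q\le\poly(n)$, $2\le d\le\sqrt n$ and $q^d\ge n$.
\end{abstract}

\section{Introduction}

A turnstile stream builds a vector $\x\in\Z^n$ from zero by updates $\x_v\gets\x_v+\Delta$. The stream is \emph{incremental} if every $\Delta$ is positive. We assume that the final entries are at most $M$ in absolute value. The \emph{$f$-moment} of $\x$ is $f(\x)=\sum_vf(\x_v)$. A universal sketch is built without knowing $f$, and it can promise one of two things.
\begin{description}
\item[Individual correctness] For each $f$ in a class, the estimate of $f(\x)$ is accurate with probability $2/3$.
\item[Simultaneous correctness] With probability $2/3$, the estimates are accurate for all $f$ in the class.
\end{description}
The second promise matters whenever the query depends on the sketch. For example, a user may look for an approximate common period of the entries by minimizing the estimate of $\sum_v(1-\cos(\gamma\x_v))$ over a range of $\gamma$. Individual correctness says nothing about the minimizer.

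\paragraph{The harmonic approach.} Wang \cite{Wan25} introduced a universal sketch for the class
\[
\mathcal F_*=\Big\{f(z)=cz^2+\int_0^\infty(1-\cos(\gamma z))\,\nu(d\gamma)\ :\ c\ge0,\ \nu\text{ a positive measure},\ f\text{ finite}\Big\}.
\]
This class contains $|z|^p$ for $p\in[0,2]$ and $\log(1+|z|)$, as well as nearly periodic functions outside the heavy hitter framework of \cite{BCWY16}. Wang's \Tower{} estimates the harmonic moments, which are the moments of $f_\gamma(z)=1-\cos(\gamma z)$, and integrates the estimates against $\nu$. It occupies $O(\epsilon^{-2}\log^2n)$ bits. It is individually correct for each $f\in\mathcal F_*$ whose nonzero values on $[M]$ are at most polynomially smaller than $\int\min(\gamma^2,1)\,\nu(d\gamma)$.

Positive combinations preserve multiplicative error. A sketch that is accurate at all frequencies $\gamma$ is therefore accurate on all of $\mathcal F_*$. This raises the following question.
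\begin{center}
\emph{Can a sketch of the same size be simultaneously correct? If not, how close can it come?}
\end{center}

\paragraph{Our Contribution: A Tight Tradeoff.} We show that simultaneous correctness within a factor $D$ costs $\Theta(\log^3n/\ln^2D)$ bits. This holds in the random oracle model, for $n\le M\le\poly(n)$ and $n^{-1/50}\le\ln D\le\ln n$. So the answer to the first question is no, whatever the sketch and the estimator. At the size of the \Tower, the best simultaneous factor is $\exp(\Theta(\epsilon\sqrt{\log n}))$.

For $D=1+\epsilon$, our upper bound is the one that repetition and a union bound would suggest. The main new results are the lower bound, for all $D$ in the range, and the upper bound for large $D$.

\subsection{Insight: Where Do Three Logarithms Come From?}

Take $D\ge2$ and pick $s$ random residues modulo a number close to $n$. A fraction $D^{-O(s)}$ of the frequencies make all $s$ phases smaller than $1/(10D)$. If $s$ is a small multiple of $\log n/\log D$, this set of frequencies is still large. A simultaneous sketch reveals the set approximately, and by Parseval's identity few residues can have small phases on so large a set. The sketch therefore holds $\Omega(\log n)$ bits about most of the $s$ residues. One vector has room for $\log n/\log D$ such instances, at geometrically growing multiplicities. This accounts for
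\[
\underbrace{\log n/\log D}_{\text{layers}}\ \times\ \underbrace{\log n/\log D}_{\text{values per layer}}\ \times\ \underbrace{\log n}_{\text{bits per value}}.
\]
For $D=1+\epsilon$, a different construction places $\epsilon^{-2}\log n$ values in each of $\log n$ layers.

A matching tower can keep only $k=O(\log n/\log D)$ cells on each level. At $\gamma=\pi$, however, a cell reveals only a parity. All $k$ parities vanish with probability at least $2^{-k}$, which is too large for a union bound over $\poly(n)$ frequencies. We use two observations instead. First, the test we apply to the cells obeys a triangle inequality in $\gamma$, so one wrong answer forces a set of misbehaving frequencies of substantial volume. Second, a frequency can have a high chance of misbehaving only if some small multiple of it has a small harmonic moment. Such frequencies have little volume.

\subsection{Organization}
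Section~\ref{sec:tech} states the results and discusses earlier work. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} analyzes the sketch. The main theorems are assembled in Section~\ref{sec:main}. Appendix~\ref{app} proves two classical facts about trigonometric sums.

\section{Technical Introduction \& Related Work}\label{sec:tech}

\subsection{Harmonic Moments over a Group}

We let entries and updates lie in an abelian group $G$, and treat two settings together. Throughout, $n$ is sufficiently large and $L=\ln n$.
\begin{description}
\item[Integer setting] $G=\Z$ and $n\le M\le\poly(n)$. The frequencies form the group $\Gamma=\R/2\pi\Z$, and the phase of $z$ at $\gamma$ is $\gamma\cdot z=\gamma z$. Put $d=1$ and $N=L$.
\item[Finite setting] $G=\Z_q^d$ with $2\le q\le\poly(n)$, $2\le d\le\sqrt n$ and $q^d\ge n$. The frequencies form the group $\Gamma=\Z_q^d$, and the phase is $\gamma\cdot z=\frac{2\pi}q\sum_i\gamma_iz_i$. Put $N=d\ln q$.
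\end{description}
In both settings $f_\gamma(\x)=\sum_v(1-\cos(\gamma\cdot\x_v))$ and $N\ge L$. We write $\vol$ for the uniform probability measure on $\Gamma$, and $\|\theta\|$ for the distance from $\theta$ to $2\pi\Z$. Note that $\|\theta\|^2/5\le1-\cos\theta\le\|\theta\|^2/2$. Implied constants depend only on the exponent in the bound on $M$ or $q$.

\begin{definition}[simultaneous sketch]
A function $\hat f\colon\Gamma\to\R_+$ \emph{fits} $\x$ if
\[
f_\gamma(\x)/D\le\hat f(\gamma)\le Df_\gamma(\x)\qquad\text{for all }\gamma\in\Gamma.
\]
A \emph{$D$-simultaneous sketch} is a one-pass algorithm whose output, on every stream, fits the final vector with probability at least $2/3$. We write $\ell=\ln D$.
\end{definition}

Space is the number of bits kept after each update. As in \cite{Wan25}, the algorithm has free access to a random oracle. Running time is not restricted.

\subsection{Formal Statement of New Results}

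\begin{theorem}[all harmonic moments]\label{thm:main}
In the integer setting, let $n^{-1/50}\le\ln D\le\ln n$. The optimal space of a $D$-simultaneous sketch is $\Theta(\log^3n/\ln^2D)$ bits. Moreover, the following statements hold.
\begin{description}
\item[Lower bound] This much space is needed even if streams are incremental, each coordinate is updated at most twice, and accuracy is required only on a fixed set of at most $n$ frequencies.
\item[Upper bound] There is a linear sketch of this size that, with probability $2/3$, approximates $f(\x)$ within a factor $D$ for all $f\in\mathcal F_*$ at once.
\end{description}
\end{theorem}

\begin{corollary}\label{cor}
In the integer setting, let $n^{-1/50}\le\epsilon\le1/2$.
\begin{enumerate}
\item The best simultaneous factor achievable with $\Theta(\epsilon^{-2}\log^2n)$ bits is $\exp(\Theta(\epsilon\sqrt{\log n}))$.
\item A sketch that $(1\pm\epsilon)$-approximates each individual harmonic moment with probability $1-1/(3n)$ needs $\Omega(\epsilon^{-2}\log^3n)$ bits.
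\end{enumerate}
\end{corollary}

\begin{theorem}[Cayley graphs and codes]\label{thm:finite}
In the finite setting, let $n^{-1/50}\le\ln D\le\ln n$. The optimal space of a $D$-simultaneous sketch is
\[
\Theta\left(d^2\log q\cdot\Big(1+\frac{\log q}{\ln D}\Big)\cdot\frac{\log n}{\ln D}\right)\text{ bits}.
\]
\end{theorem}

The numbers $2f_\gamma(\x)$ are the Laplacian eigenvalues of the Cayley multigraph with generators $\pm\x_1,\ldots,\pm\x_n$, and the eigenvectors are the characters. The lower bound thus applies to any algorithm that outputs a spectral sparsifier of this graph.

For $q=2$, the numbers $f_\gamma(\x)/2$ are the codeword weights of the binary code whose generator matrix has rows $\x_v$. When $\log_2n\le d\le\sqrt n$, sketching all weights takes $\Theta(\epsilon^{-2}d^2\log n)$ bits at accuracy $1\pm\epsilon$, for $\epsilon$ as in Corollary~\ref{cor}. It takes $\Theta(d^2\log n/\log D)$ bits for $2\le D\le n$. Binary codes therefore gain only one factor of $\log D$ from a coarse approximation, while the integers gain two.

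\begin{remark}
Simultaneous correctness cannot extend to all tractable functions. Fix a constant $D$ and an even $n$. Take $2^{\Omega(n)}$ sets $S\subset[n]$ of size $n/2$ with $|S'\setminus S|\ge n/8$ for distinct $S,S'$. Let $\x^S$ list the elements of $S$, padded with zeros. Let $f_S$ equal $0$ at zero, $1$ on $\pm S$, and $8D^2$ elsewhere. Each $f_S$ is tractable by $L_0$-sampling. But $f_S(\x^{S'})\ge2D^2f_S(\x^S)$, so simultaneous estimates identify the input and require $\Omega(n)$ bits. This does not affect the universality conjecture of \cite{Wan25}, which concerns individual correctness.
\end{remark}

\subsection{Related Work}

The cells of our sketch and identity \eqref{eq:cf} below are due to Wang \cite{Wan25}. Pettie and Wang \cite{PW24} build related towers from general L\'evy processes, with a guarantee for one function at a time. For a fixed $L_p$-moment, Kane, Nelson, and Woodruff \cite{KNW10} proved a lower bound of $\Omega(\epsilon^{-2}\log n)$ bits. Jayram and Woodruff \cite{JW13} gained a factor $\log(1/\delta)$ at failure probability $\delta$, which gives two logarithms at $\delta=1/n$. We know of no earlier bound with three logarithms for harmonic moments. Stacking instances at geometric multiplicities and deleting the heavier ones is a standard method, which we take from \cite{KNW10}.

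Individual and simultaneous correctness have been compared, under the names ``for each'' and ``for all,'' for quadratic forms \cite{ACKQWZ16} and itemset frequencies \cite{LMTU16}. Our tags in Section~\ref{sec:fine} play the role that a shattered set plays in \cite{LMTU16}. The plan of showing that inputs with close spectra share most of their elements appears, for graphs, in \cite{CKST19}.

Alon and Roichman \cite{AR94} showed that $O(\epsilon^{-2}\log|G|)$ random generators control all eigenvalues of a Cayley graph. Lemma~\ref{lem:fineup} is a statement of this kind. Sparsifiers for codes and Cayley graphs are constructed in \cite{KPS24,HLMPZ25}; their size is measured in retained coordinates or generators, whereas we count bits under updates. Our choice of scales at which volume grows slowly follows the idea of Bourgain's regular Bohr sets \cite{Bou99}.

\section{Lower Bounds}\label{sec:lower}

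The hard inputs have entries in a finite group $A=A_1\times A_2$. In the finite setting, take $A_1=\Z_q^{\lceil d/2\rceil}$ and $A_2=\Z_q^{\lfloor d/2\rfloor}$.

In the integer setting, take $A_1=\Z_Q$ and $A_2=\Z_{Q+1}$ with $Q=\lfloor\sqrt n\rfloor-1$. Then $A$ is cyclic and $|A|\le n\le M$. We query only the frequencies $2\pi j/|A|$, which are the characters of $A$. A residue is inserted as an integer in $\{1,\ldots,|A|\}$, and it is erased by raising that coordinate to $|A|$. All our streams are then incremental, with at most two updates per coordinate.

In both settings $|A|\ge n/2$, $\ln|A|=\Theta(N)$, and $|A_1|,|A_2|\ge|A|^{1/3}$. In this section, ``fits'' refers to the characters of $A$.

\subsection{Layered Inputs}

A \emph{layered input} has $H$ layers and an integer ratio $w\ge2$. Layer $h$ is a list $z_h$ of $s$ group elements, taken from a set $\mathcal Z_h\subseteq A^s$. Each element of the list is written into $w^{h-1}$ coordinates reserved for it. This uses at most $2sw^{H-1}$ coordinates. Let $\x^{(h)}$ be the vector that contains only layers $1,\ldots,h$.

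Call $z_h$ a \emph{candidate} for a function $\hat f$ if $\hat f$ fits $\x^{(h)}$ for some choice of $z_1,\ldots,z_{h-1}$.

\begin{lemma}\label{lem:layer}
Suppose that for each $h$, every function has at most $|\mathcal Z_h|^{3/4}$ candidates in $\mathcal Z_h$. Then a $D$-simultaneous sketch uses at least $\sum_h(\frac16\log_2|\mathcal Z_h|-1)$ bits.
\end{lemma}
\begin{proof}
Choose the layers independently and uniformly, insert them, and let $\sigma$ be the memory state. Let $\omega$ consist of the oracle and any coins used afterwards. From $(\sigma,\omega,z_{>h})$ we can erase the layers above $h$ and compute the output. With probability at least $2/3$, the list $z_h$ is a candidate for that output. Hence the conditional entropy of $z_h$ given $(\sigma,\omega,z_{>h})$ is at most
\[
1+\Big(\frac23\cdot\frac34+\frac13\Big)\log_2|\mathcal Z_h|=1+\frac56\log_2|\mathcal Z_h|.
\]
By the chain rule, the length of $\sigma$ is at least
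\[
I(z_1,\ldots,z_H;\sigma\mid\omega)=\sum_hI(z_h;\sigma\mid\omega,z_{>h})\ge\sum_h\Big(\frac16\log_2|\mathcal Z_h|-1\Big).\qedhere
\]
\end{proof}

\subsection{Coarse Approximation}

\begin{lemma}\label{lem:coarselow}
If $1/64\le\ell\le L$, a $D$-simultaneous sketch needs $\Omega(N(d+N/\ell)L/\ell)$ bits.
\end{lemma}
\begin{proof}
Set
\[
R=\lceil100D\rceil,\qquad w=R^2,\qquad s=\max\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac{\ln|A|}{2\ln R}\Big\rfloor\Big\}.
\]
If $s=0$, then $G=\Z$ and $\ell=\Omega(L)$, so the claim is a bound of $\Omega(L)$. In this case alone, use the inputs $(z,0,\ldots,0)$ with $z\in[n]$, and the frequencies $2\pi/j$ with $j\in[n]$. A correct output reveals $z$ as the largest $j$ whose estimate is zero, and the bound follows.

Otherwise $s=\Omega(d+N/\ell)$ and $s=O(\sqrt n\,L)$. Take $\mathcal Z_h=A^s$ and
\[
H=1+\lfloor\ln(n/(2s))/\ln w\rfloor=\Omega(L/\ell).
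\]
The layers use at most $n$ coordinates. It remains to verify the hypothesis of Lemma~\ref{lem:layer}. Fix $h$ and a function $\hat f$ that has a candidate $(y_1,\ldots,y_s)$. Define
\[
\Gamma_0=\{\gamma:\hat f(\gamma)\le w^{h-1}s/(100D)\}.
\]
This set depends only on $\hat f$ and $h$.

We first show that $|\Gamma_0|\ge|A|^{1/2}$. Let $B$ be the set of characters with $\|\gamma\cdot y_i\|\le2\pi/R$ for all $i$. Divide the circle into $R$ equal arcs, and classify the characters by the arcs containing their $s$ phases. Differences within one class lie in $B$, so $|B|\ge|A|/R^s$. In the finite setting each phase takes at most $q$ values, so also $|B|\ge|A|/q^s$. By the choice of $s$, we get $|B|\ge|A|^{1/2}$. For $\gamma\in B$ and any lower layers,
\[
f_\gamma(\x^{(h)})\le w^{h-1}s\Big(\frac{2\pi^2}{R^2}+\frac2{w-1}\Big)\le\frac{w^{h-1}s}{100D^2}.
\]
Thus $B\subseteq\Gamma_0$.

For $y\in A$, let $\mu(y)$ be the average of $\cos(\gamma\cdot y)$ over $\gamma\in\Gamma_0$. Parseval's identity gives $\sum_y\mu(y)^2\le|A|/|\Gamma_0|\le|A|^{1/2}$. So at most $4|A|^{1/2}$ elements have $\mu(y)\ge1/2$.

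On the other hand, every candidate satisfies $\sum_i(1-\cos(\gamma\cdot y_i))\le s/100$ for all $\gamma\in\Gamma_0$. Averaging gives $\sum_i(1-\mu(y_i))\le s/100$. Hence $\mu(y_i)\ge1/2$ at all but $s/50$ positions. Choosing the exceptional positions and then the entries, we count at most
\[
2^s\cdot4^s|A|^{s/2+s/100}\le|A|^{3s/4}
\]
candidates. Lemma~\ref{lem:layer} now gives $\Omega(HsN)$ bits.
\end{proof}

\subsection{Fine Approximation}\label{sec:fine}

When $D$ is close to $1$, we use longer lists. Each element consists of a \emph{tag} in $A_1$ and a \emph{value} in $A_2$. The tags let one frequency align the contributions of $\Theta(N)$ groups of values. We need the following two facts, proved in Appendix~\ref{app}.

\begin{lemma}[tags]\label{lem:tags}
There are distinct $u_1,\ldots,u_m\in A_1$, with $m=\Theta(N)$, that have the following property. For all complex numbers $\xi_1,\ldots,\xi_m$ (real if $q=2$), some character $\alpha$ of $A_1$ satisfies
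\[
\Re\sum_j\xi_je^{i\alpha\cdot u_j}\ge\frac12\sum_j|\xi_j|.
\]
\end{lemma}

\begin{lemma}[values]\label{lem:values}
There is a set $Y\subseteq A_2$ with $|Y|\ge|A_2|^{1/3}$ such that, for every $c\in\R^Y$ and a uniform character $\eta$ of $A_2$,
\[
\E_\eta\Big|\sum_{y\in Y}c_ye^{i\eta\cdot y}\Big|\ge\frac12\|c\|_2.
\]
\end{lemma}

\begin{lemma}\label{lem:finelow}
If $n^{-1/50}\le\ell\le1/64$, a $D$-simultaneous sketch needs $\Omega(N^2L/\ell^2)$ bits.
\end{lemma}
\begin{proof}
Set $b=\lfloor(64\ell)^{-2}\rfloor$, $s=mb$, $w=2$ and $H=\lfloor\frac14\log_2n\rfloor$. The layers use $O(n^{1/4+1/2+1/25}L)\le n$ coordinates.

Since $|Y|\ge|A|^{1/9}$ and $Hb\le n^{1/25}L$, we can choose disjoint sets $Y_{h,r}\subset Y$, for $h\in[H]$ and $r\in[b]$, of a common size $P\ge|A|^{1/20}$. The positions of layer $h$ are the pairs $(j,r)\in[m]\times[b]$. Position $(j,r)$ holds an element $(u_j,y)$ with $y\in Y_{h,r}$. Thus $|\mathcal Z_h|=P^s$.

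Suppose one function fits two vectors $\x,\x'$, each consisting of layers $1,\ldots,h$. Their harmonic moments are at most $4s2^{h-1}$ and agree within a factor $D^2$. Since $1-D^{-2}\le2\ell$,
\begin{equation}\label{eq:close}
|f_\gamma(\x')-f_\gamma(\x)|\le8\ell s\,2^{h-1}\qquad\text{for all }\gamma.
\end{equation}
Let $c_{j,y}$ be the number of coordinates of $\x$ equal to $(u_j,y)$, minus the corresponding number for $\x'$. The two vectors occupy equally many coordinates. So for $\gamma=(\alpha,\eta)$,
\[
f_\gamma(\x')-f_\gamma(\x)=\Re\sum_je^{i\alpha\cdot u_j}p_j(\eta),\qquad p_j(\eta)=\sum_{y\in Y}c_{j,y}e^{i\eta\cdot y}.
\]
The numbers $p_j(\eta)$ are real when $q=2$.

Let $\delta_j\le b$ count the positions with tag $j$ at which the two copies of layer $h$ differ. The sets $Y_{h,r}$ are disjoint, so each such position produces its own coefficient of magnitude $2^{h-1}$, whatever the lower layers contain. Therefore $\|c_j\|_2\ge2^{h-1}\sqrt{\delta_j}\ge2^{h-1}\delta_j/\sqrt b$, and
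\begin{align*}
\max_\gamma\big(f_\gamma(\x')-f_\gamma(\x)\big)
&\ge\frac12\,\E_\eta\sum_j|p_j(\eta)|\tag{Lemma~\ref{lem:tags}}\\
&\ge\frac14\sum_j\|c_j\|_2\tag{Lemma~\ref{lem:values}}\\
&\ge\frac{2^{h-1}}{4\sqrt b}\sum_j\delta_j.
\end{align*}
With \eqref{eq:close}, this gives $\sum_j\delta_j\le32\ell\sqrt b\,s\le s/2$. Any two candidates thus agree in at least half of the positions. There are at most $2^sP^{s/2}\le|\mathcal Z_h|^{3/4}$ of them. Lemma~\ref{lem:layer} gives $\Omega(Hmb\log P)=\Omega(N^2L/\ell^2)$ bits.
\end{proof}

\section{A Simultaneously Correct Tower}\label{sec:upper}

\begin{definition}[level]
A \emph{level} of rate $t$ and width $k$ consists of the cells
\[
X_i=\sum_{v\in[n]}Z_{v,i}\,\x_v\in G,\qquad i\in[k].
\]
The $Z_{v,i}$ are independent and are supplied by the oracle. Each is the difference of two independent Poisson variables of mean $t/2$.
\end{definition}

Since $\E e^{i\theta Z_{v,1}}=e^{-t(1-\cos\theta)}$, each cell $X$ satisfies Wang's identity
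\begin{equation}\label{eq:cf}
\E e^{i\gamma\cdot X}=e^{-tf_\gamma(\x)}.
\end{equation}

Fix a threshold $\tau$ with $n^{-O(1)}\le\tau\le1$. Call $\gamma$ \emph{ordinary} if $f_\gamma(\x)=0$ or $f_\gamma(\x)\ge\tau$. We first estimate the moments at ordinary frequencies, and treat the others in Section~\ref{sec:tiny}.

\subsection{Distances and Volumes}

Define
\[
|\gamma|_t=\sqrt{tf_\gamma(\x)},\qquad V_t(\rho)=\vol\{\gamma:|\gamma|_t\le\rho\}.
\]
The function $\sqrt{1-\cos\theta}=|1-e^{i\theta}|/\sqrt2$ is even and subadditive. By Minkowski's inequality, so is $\gamma\mapsto|\gamma|_t$.

\begin{lemma}\label{lem:vol}
\begin{enumerate}
\item If $\rho/\sqrt t\ge n^{-O(1)}$, then $V_t(\rho)\ge e^{-O(N)}$.
\item For each integer $r\ge1$, we have $\vol\{\gamma:|r\gamma|_t\le\rho\}\le r^dV_t(\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the integer setting, $f_\gamma(\x)\le\|\gamma\|^2nM^2/2$, and multiplication by $r$ preserves $\vol$. In the finite setting, the zero frequency has volume $e^{-N}$, and the kernel of multiplication by $r$ has at most $r^d$ elements.
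\end{proof}

We will use the following observation in place of a net.
\begin{equation}\label{eq:pair}
\text{If }\vol E<\tfrac12\vol B,\text{ then for every }\gamma_0\text{ there is }\gamma\in B\text{ with }\gamma\notin E\text{ and }\gamma_0+\gamma\notin E.
\end{equation}
Indeed, $E$ and $E-\gamma_0$ are together too small to cover $B$.

\subsection{Fine Approximation}

\begin{lemma}\label{lem:fineup}
Let $n^{-O(1)}\le\epsilon\le1/100$. There is a sketch with $O(NL/\epsilon^2)$ cells, of rates at most $\poly(n)$, that with probability $0.98$ gives $(1\pm O(\epsilon))$-approximations at all ordinary frequencies.
\end{lemma}
\begin{proof}
For a level of rate $t$ and width $k$, put
\[
\phi(\gamma)=\Big(\frac1k\sum_i(1-\cos(\gamma\cdot X_i))\Big)^{1/2},\qquad
\psi(\gamma)=\big(\E\,\phi(\gamma)^2\big)^{1/2}=\big(1-e^{-tf_\gamma(\x)}\big)^{1/2}.
\]
Both functions are even and subadditive, with $\phi\le\sqrt2$ and $\psi\le1$. Let $B=\{\gamma:|\gamma|_t\le\epsilon\}$, so that $\psi\le\epsilon$ on $B$. Let $E$ contain the frequencies with $|\phi^2-\psi^2|>\epsilon$, together with those in $B$ with $\phi^2>2\epsilon^2$.

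By the Hoeffding and Chernoff bounds, each fixed frequency lies in $E$ with probability at most $3e^{-k\epsilon^2/6}$. Take $k=CN/\epsilon^2$, rounded up, for a large constant $C$. Markov's inequality and Lemma~\ref{lem:vol} show that $\vol E<\frac12\vol B$ with probability at least $1-1/n$.

Given any $\gamma_0$, choose $\gamma$ by \eqref{eq:pair}. Moving from $\gamma_0+\gamma$ to $\gamma_0$ changes $\phi$ by at most $\sqrt2\epsilon$ and $\psi$ by at most $\epsilon$. Hence
\begin{equation}\label{eq:unif}
|\phi(\gamma_0)^2-\psi(\gamma_0)^2|\le4\epsilon+\epsilon+2\epsilon=7\epsilon\qquad\text{for all }\gamma_0.
\end{equation}

Keep $O(L)$ levels whose rates double from $1/(8n)$ until they exceed $1/\tau$. With probability $0.98$, all of them satisfy \eqref{eq:unif}. For a query $\gamma$, find the smallest rate $t$ with $\phi(\gamma)^2\ge1/2$, and return $-t^{-1}\ln(1-\phi(\gamma)^2)$. Return $0$ if there is no such rate.

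If $f_\gamma(\x)=0$, all phases vanish and the answer is $0$. Suppose $\tau\le f_\gamma(\x)\le2n$. By \eqref{eq:unif}, the rate $t$ exists and is not the lowest one. Applying \eqref{eq:unif} at rates $t$ and $t/2$ gives $tf_\gamma(\x)\in[1/2,2]$. On this range, an additive error of $7\epsilon$ in $1-e^{-tf_\gamma(\x)}$ becomes a relative error of $O(\epsilon)$ in $f_\gamma(\x)$.
\end{proof}

\subsection{Coarse Approximation}

Let $a=210$ and assume $2^{2a}\le D\le n$. We have not optimized the constants. For a large constant $C$, set
\[
K=\lfloor D^{1/(2a)}\rfloor,\qquad\kappa=CN/\ln K,\qquad k=\lceil4(d+\kappa)\rceil.
\]
Draw one shift $U$ uniformly from $[0,1)$. Keep levels of width $k$ at the rates $t_j=K^{j+U}$, for integers $|j|\le J$. Here $J=O(L/\ln K)$ is chosen so that $t_{-J}\le K^{-2a}/(2n)$ and $t_J>16/\tau$ for every $U$.

\begin{definition}
A rate $t$ is \emph{regular} if $V_t(r^a)\le r^\kappa V_t(r^{-a})$ for all integers $2\le r\le K$.
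\end{definition}

All levels share one volume function, whose logarithm grows by only $O(N)$ in total. For this reason a single shift makes them all regular.

\begin{lemma}\label{lem:regular}
With probability $0.99$, every rate $t_j$ is regular.
\end{lemma}
\begin{proof}
Let $F(y)=\ln V_1(e^y)$ and $y_j=-\frac12\ln t_j$. All points within $a\ln K$ of a possible $y_j$ lie in a fixed interval $I=[-O(L),O(L)]$. The function $F$ is nondecreasing, and by Lemma~\ref{lem:vol} it increases by $O(N)$ on $I$.

Call $y$ \emph{steep} if, for some $u\in\{a\ln2,\ldots,a\ln K\}$,
\[
[y-u,y+u]\subseteq I\quad\text{and}\quad F(y+u)-F(y-u)>\kappa u/a.
\]
If $t_j$ is not regular, then $y_j$ is steep. Among the intervals that witness steepness, greedily choose disjoint ones in order of decreasing length. Their radii sum to $O(N/\kappa)$, and their threefold enlargements cover all steep points. So the steep points have measure $O(N/\kappa)$.

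Each $y_j$ is uniform on an interval of length $\frac12\ln K$, and these intervals are disjoint. The probability that some $y_j$ is steep is therefore $O(N/(\kappa\ln K))=O(1/C)$.
\end{proof}

\begin{definition}
On a given level, $\gamma$ is \emph{$(\theta,\beta)$-quiet} if $\|\gamma\cdot X_i\|>\theta$ for at most $\beta k$ indices $i$. The level \emph{accepts} $\gamma$ if $\gamma$ is $(\frac1{4K},\frac1{100})$-quiet, and \emph{rejects} it otherwise.
\end{definition}

If $\gamma$ is $(\theta,\beta)$-quiet and $\gamma'$ is $(\theta',\beta')$-quiet, then $\gamma\pm\gamma'$ is $(\theta+\theta',\beta+\beta')$-quiet. We next bound the probability that a fixed frequency misbehaves.

\begin{lemma}\label{lem:point}
Fix $\gamma$, a rate $t$, and an integer $r\ge2$.
\begin{enumerate}
\item If $|\gamma|_t\le2r^{-a}$, then $\gamma$ fails to be $(\frac1{8r},\frac1{200})$-quiet with probability at most $r^{-k}$.
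\item If $|j\gamma|_t\ge3j$ for all $1\le j<r$, then $\gamma$ is $(\frac1{2r},\frac1{50})$-quiet with probability at most $r^{-k/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta=\gamma\cdot X_1$.

\underline{Part 1.} By \eqref{eq:cf}, $\E\|\theta\|^2\le5\,\E(1-\cos\theta)\le5|\gamma|_t^2$. Hence
\[
\pr\big(\|\theta\|>1/(8r)\big)\le1280\,r^{2-2a}\le r^{-400}.
\]
The probability that this happens in more than $k/200$ cells is at most $2^kr^{-2k}\le r^{-k}$.

\underline{Part 2.} We use the Fej\'er kernel. By \eqref{eq:cf},
\[
\E\Big|\frac1r\sum_{j=0}^{r-1}e^{ij\theta}\Big|^2
\le\frac1r\Big(1+2\sum_{j=1}^{r-1}e^{-|j\gamma|_t^2}\Big)
\le\frac1r\Big(1+2\sum_{j\ge1}e^{-9j^2}\Big)\le\frac{1.001}r.
\]
If $\|\theta\|\le1/(2r)$, the $r$ summands lie within angle $1/4$ of one direction. The squared modulus is then at least $\cos^2(1/4)>0.93$. So $\pr(\|\theta\|\le1/(2r))\le1.1/r$, and $\gamma$ is quiet with probability at most
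\[
\binom k{\lfloor k/50\rfloor}(1.1/r)^{0.98k}\le2^{0.15k}(1.1/r)^{0.98k}\le r^{-k/2}.\qedhere
\]
\end{proof}

The next lemma is the main step. It groups frequencies by the first multiple $r\gamma$ that has a small moment. The volume of the $r$th group, relative to a small ball, is $r^{O(d+\kappa)}$. This is outweighed by the failure probability $r^{-k/2}$.

\begin{lemma}[simultaneous threshold test]\label{lem:test}
Fix $U$, and let $t=t_j$ be regular. With probability at least $1-12\cdot2^{-k/4}$, the level accepts every $\gamma$ with $|\gamma|_t\le K^{-a}$ and rejects every $\gamma$ with $|\gamma|_t>4$.
\end{lemma}
\begin{proof}
For $2\le r\le K$, let $B_r=\{\gamma:|\gamma|_t\le r^{-a}\}$. Let $T_r$ be the set of $\gamma$ such that
\[
|i\gamma|_t\ge3i\text{ for all integers }1\le i<r,\qquad\text{and, if }r<K,\quad|r\gamma|_t\le5r.
\]
For $r<K$, Lemma~\ref{lem:vol} and regularity give
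\[
\vol T_r\le r^dV_t(5r)\le r^{d+\kappa}\vol B_r.
\]
The bound $\vol T_r\le r^{d+\kappa}\vol B_r$ also holds for $r=K$, because $\vol B_K\ge e^{-O(N)}\ge K^{-\kappa}$. Regularity further gives $V_t(2r^{-a})\le r^\kappa\vol B_r$.

Define the random sets
\begin{align*}
E_r&=\{\gamma:|\gamma|_t\le2r^{-a}\text{ and }\gamma\text{ is not }(\tfrac1{8r},\tfrac1{200})\text{-quiet}\},\\
E_r'&=\{\gamma\in T_r:\gamma\text{ is }(\tfrac1{2r},\tfrac1{50})\text{-quiet}\}.
\end{align*}
By Lemma~\ref{lem:point} and $k\ge4(d+\kappa)$, we have $\E(\vol E_r+\vol E_r')\le2r^{-k/4}\vol B_r$. Markov's inequality shows that
\begin{equation}\label{eq:good}
\vol E_r+\vol E_r'<\tfrac12\vol B_r\qquad\text{for all }2\le r\le K,
\end{equation}
except with probability at most $\sum_{r\ge2}4r^{-k/4}\le12\cdot2^{-k/4}$. Assume \eqref{eq:good} from now on.

\underline{Acceptance.} Let $\gamma_0\in B_K$. By \eqref{eq:pair}, there is $\gamma\in B_K$ such that neither $\gamma$ nor $\gamma_0+\gamma$ lies in $E_K$. Both have $|\cdot|_t\le2K^{-a}$, so both are $(\frac1{8K},\frac1{200})$-quiet. Their difference $\gamma_0$ is accepted.

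\underline{Rejection.} Suppose that $|\gamma_0|_t>4$ and that $\gamma_0$ is accepted. Let $r$ be the least positive integer below $K$ with $|r\gamma_0|_t\le4r$, or let $r=K$ if there is none. Then $r\ge2$.

Every $\gamma\in B_r$ has $|i\gamma|_t\le i$ for all positive integers $i$. The triangle inequality therefore gives $\gamma_0+B_r\subseteq T_r$. If moreover $\gamma\notin E_r$, then $\gamma_0+\gamma$ is $(\frac1{4K}+\frac1{8r},\frac3{200})$-quiet, so it lies in $E_r'$. Thus $\vol E_r'\ge\vol B_r-\vol E_r$, contradicting \eqref{eq:good}.
\end{proof}

\begin{lemma}\label{lem:coarseup}
Let $2^{2a}\le D\le n$. There is a sketch with $O((d+N/\ell)L/\ell)$ cells, of rates at most $\poly(n)$, that with probability $0.98$ is accurate within a factor $D$ at all ordinary frequencies.
\end{lemma}
\begin{proof}
There are $(2J+1)k$ cells, and $\ln K=\Theta(\ell)$. Since $k/4\ge CL/\ln K$ and $J=O(L/\ln K)$, we have $12(2J+1)2^{-k/4}\le0.01$ for large $C$. By Lemmas~\ref{lem:regular} and~\ref{lem:test}, with probability $0.98$ every level satisfies the conclusion of Lemma~\ref{lem:test}.

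For a query $\gamma$, return $1/t$, where $t$ is the smallest rate that rejects $\gamma$. Return $0$ if no level rejects, as happens when $f_\gamma(\x)=0$. If $\tau\le f_\gamma(\x)\le2n$, the lowest rate accepts and the highest rejects. Rejection at $t$ and acceptance at $t/K$ give
\[
K^{-2a}<tf_\gamma(\x)\le16K.
\]
Since $16K\le K^{2a}\le D$, the answer is within a factor $D$.
\end{proof}

\subsection{Very Small Moments}\label{sec:tiny}

In the finite setting, all frequencies are ordinary for $\tau=q^{-2}$. Over the integers, a nonzero harmonic moment can be arbitrarily small. We show that such moments are determined, to high accuracy, by $\|\x\|_2^2$ and $g=\gcd(\x_1,\ldots,\x_n)$.

\begin{lemma}\label{lem:tiny}
In the integer setting, let $\x\ne0$, $0<\epsilon\le1$ and $\theta=\|g\gamma\|$.
\begin{enumerate}
\item If $\theta\le\epsilon/M$, then $f_\gamma(\x)$ lies between $1-\epsilon^2/12$ and $1$ times $\theta^2\|\x\|_2^2/(2g^2)$.
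\item If $\theta>\epsilon/M$, then $f_\gamma(\x)\ge\epsilon^2/(5M^2)$.
\item A linear sketch of $O(L)$ bits recovers $g$ with probability $0.99$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y=\x/g$, so that $f_\gamma(\x)=\sum_v(1-\cos(\theta y_v))$.

\underline{Part 1.} Here $|\theta y_v|\le\epsilon$. Use $z^2/2-z^4/24\le1-\cos z\le z^2/2$.

\underline{Part 2.} It suffices to find $v$ with $\|\theta y_v\|\ge\epsilon/M$. If there is none, write $\theta y_v=2\pi n_v+e_v$ with $n_v\in\Z$ and $|e_v|<\epsilon/M$. For all $v,v'$,
\[
2\pi|n_vy_{v'}-n_{v'}y_v|=|e_{v'}y_v-e_vy_{v'}|<2.
\]
Hence $n_vy_{v'}=n_{v'}y_v$. The entries of $y$ have greatest common divisor $1$, so $n_v=jy_v$ for a single integer $j$. Taking $y_v\ne0$ gives $|\theta-2\pi j|<\epsilon/M$. This is impossible for $\epsilon/M<\theta\le\pi$.

\underline{Part 3.} Let $W=nM$. Store ten sums $\sum_vc_v\x_v$ with independent coefficients uniform in $[W]$, and return their greatest common divisor. After division by $g$, the sums have magnitude at most $W^2$. So the answer is wrong only if some prime $p\le W^2$ divides all ten quotients. Some $y_v$ is not divisible by $p$, so this has probability at most $(1/p+1/W)^{10}$. The total failure probability is at most
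\[
\sum_{p\le W/4}(1.25/p)^{10}+W^2(5/W)^{10}<0.01.\qedhere
\]
\end{proof}

\section{Proof of the Main Theorems}\label{sec:main}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:finite}]
In both settings the claimed bound is $\Theta(\Phi)$, where
\[
\Phi=N\,(d+N/\ell)\,L/\ell.
\]
Since $d=O(N)$, we have $\Phi=\Theta(N^2L/\ell^2)$ when $\ell=O(1)$. The lower bounds are Lemmas~\ref{lem:coarselow} and~\ref{lem:finelow}. The restrictions on streams and frequencies were checked in Section~\ref{sec:lower}.

For the upper bounds, let $\epsilon=c\min(\ell,1)$ for a small constant $c>0$. Take $\tau=q^{-2}$ in the finite setting and $\tau=\epsilon^2/(5M^2)$ in the integer setting. Use Lemma~\ref{lem:fineup} if $D<2^{2a}$, and Lemma~\ref{lem:coarseup} otherwise. Either sketch has $O(\Phi/N)$ cells. In the finite setting a cell takes $O(N)$ bits and all frequencies are ordinary. This proves Theorem~\ref{thm:finite}.

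In the integer setting, a cell of rate $t$ has second moment $t\|\x\|_2^2\le\poly(n)$, and there are $\poly(n)$ cells. With probability $0.99$, all final cell values are therefore bounded by a fixed polynomial in $n$. It suffices to store them modulo an integer of $O(L)$ bits.

Add the sketch of Lemma~\ref{lem:tiny} for $g$. Add also an AMS sketch \cite{AMS99}, a linear sketch of $O(\epsilon^{-2}L)$ bits that $(1\pm\epsilon)$-approximates $\|\x\|_2^2$ with probability $0.99$. Both take $O(\Phi)$ bits. If the AMS estimate is zero, output zero for every query. Otherwise, answer by Lemma~\ref{lem:tiny}(1) when $\|g\gamma\|\le\epsilon/M$. All other frequencies are ordinary by Lemma~\ref{lem:tiny}(2), and we answer them from the tower. With probability at least $0.95$, all parts succeed and the resulting $\hat f$ fits $\x$.

Finally, let $f(z)=c_0z^2+\int f_\gamma(z)\,\nu(d\gamma)$ belong to $\mathcal F_*$. Return $c_0$ times the AMS estimate, plus $\int\hat f(\gamma)\,\nu(d\gamma)$. On the same event, this is within a factor $D$ of $f(\x)$ for every such $f$.
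\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For Part 1, solve $L^3/\ell^2=\Theta(\epsilon^{-2}L^2)$ for $\ell$. For Part 2, a union bound makes the sketch simultaneously correct on any fixed set of $n$ frequencies. Apply Theorem~\ref{thm:main} with $D=1/(1-\epsilon)$.
\end{proof}

\section{Conclusion}

In the parameter range studied here, upgrading the guarantee of the \Tower{} to simultaneous correctness costs exactly one more factor of $\log n$. Without that factor, the best possible approximation is $\exp(\Theta(\epsilon\sqrt{\log n}))$. Wang's cells, supplemented by the greatest common divisor and the second moment, are optimal along the whole tradeoff.

Two questions remain open. Our coarse sketch places many cells at each of a few randomly shifted rates, and we do not know whether the smoothed tower of \cite{Wan25}, with one cell per rate, achieves the same tradeoff. We also do not know the tradeoff for a general finite abelian group, whose cyclic factors may have very different orders.

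\appendix
\section{Mathematical Lemmas}\label{app}

Both arguments are classical; see \cite{Rud60}. The first uses a Riesz product and the second a fourth moment estimate.

\begin{proof}[Proof of Lemma~\ref{lem:tags}]
Write $A_1=\Z_{q'}^{d'}$. If $q'=2$, take the unit vectors as tags, and choose $\alpha$ to match the signs of the $\xi_j$.

If $q'\ge3$, take the unit vectors multiplied by $3^r$, for $0\le r<\lfloor\log_3q'\rfloor$. This gives $m=\Theta(\ln|A_1|)$ tags. By uniqueness of balanced ternary expansions, the sums $\sum_jc_ju_j$ with $c\in\{-1,0,1\}^m$ are distinct in $A_1$. Write $\xi_j=|\xi_j|e^{i\theta_j}$, and let
\[
\Pi(\alpha)=\prod_j\big(1+\cos(\alpha\cdot u_j+\theta_j)\big)\ge0.
\]
Expand the product and average over a uniform character $\alpha$. Distinctness of the sums gives $\E\,\Pi(\alpha)=1$ and $\E\,\Pi(\alpha)\cos(\alpha\cdot u_j+\theta_j)=1/2$. So the $\Pi$-weighted average of $\Re\sum_j\xi_je^{i\alpha\cdot u_j}$ equals $\frac12\sum_j|\xi_j|$. Some $\alpha$ attains at least this value.
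\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Let $Y\subseteq A_2$ be maximal subject to having no solution of $y_1+y_2=y_3+y_4$ in four distinct elements. Maximality gives $A_2=Y+Y-Y$, so $|Y|^3\ge|A_2|$.

Let $p(\eta)=\sum_yc_ye^{i\eta\cdot y}$. By orthogonality,
\[
\E|p|^2=\|c\|_2^2,\qquad\E|p|^4\le\sum_{y_1+y_2=y_3+y_4}|c_{y_1}c_{y_2}c_{y_3}c_{y_4}|.
\]
Every solution satisfies one of $y_1=y_3$, $y_1=y_4$, $y_1=y_2$, or $y_3=y_4$. The first two cases contribute $\|c\|_2^4$ each. With $c$ extended by zero outside $Y$, the third contributes
\[
\sum_yc_y^2\sum_{y'}|c_{y'}c_{2y-y'}|\le\|c\|_2^4
\]
by Cauchy--Schwarz, and the fourth is symmetric. Thus $\E|p|^4\le4\|c\|_2^4$. H\"older's inequality $\E|p|^2\le(\E|p|)^{2/3}(\E|p|^4)^{1/3}$ now gives $\E|p|\ge\|c\|_2/2$.
\end{proof}

\end{document}
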